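# Reverse Interlacing in Multiway Graph Partitioning: Quotient Graphs, Cut Functions, and Cheeger Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contracting the parts of a $k$-partitioning of an undirected graph gives a quotient graph on $k$ nodes. By interlacing, its normalized Laplacian eigenvalues $\nu_j$ are at least the eigenvalues $\mu_j$ of the original graph. A converse is proved. For every connected graph and $2\le \ell\le k$ there is a single $k$-partitioning such that
$$\nu_j\le C\,\frac{k}{k-\ell+1}\,(\log\ell)^4\,\frac{\mu_j}{\sqrt{\mu_{\ell+1}}},\qquad j=1,\dots,\ell .$$
No eigenvalue gap or cluster structure is assumed. It is also shown that the minimal normalized cut into exactly $k$ parts exceeds its spectral relaxation by a factor at most $C(\log k)^4/\sqrt{\mu_{k+1}}$. This gives a converse to Eldén's Cheeger inequality in the Frobenius norm. Examples show that for $k\le 2\ell$ the bounds are optimal up to the power of the logarithm.

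## 1 Introduction

Consider a connected, weighted, undirected graph $\mathcal G$ with $n$ nodes and normalized adjacency matrix $A$. Denote the eigenvalues of $I-A$ by $0=\mu_1<\mu_2\le\dots\le\mu_n$. Eldén [4] measures the cost of a $k$-partitioning through the matrix
$$\Gamma=I-Y^TAY\in\mathbb R^{k\times k},$$
where the columns of $Y$ are the degree-weighted, normalized indicator vectors of the parts. With $\|\cdot\|$ the Frobenius norm, he defines the cut function $\Psi^{\rm cut}=\|\Gamma\|$ and obtains the Cheeger inequality
$$L_k:=\Big(\sum_{j=2}^k\mu_j^2\Big)^{1/2}\le\Psi^{\rm cut}. \tag{1}$$
To justify spectral partitioning one needs the opposite direction. In [4] it is given for a related cut function, in an approximate form that presupposes that the eigenvectors can be rotated close to indicator form.

The matrix $\Gamma$ carries more information than its norm. It is the normalized Laplacian of the *quotient graph*, obtained by contracting each part to a node. Its eigenvalues $\nu_1\le\dots\le\nu_k$ satisfy the interlacing inequalities $\mu_j\le\nu_j$ [6], of which (1) is a consequence. The largest eigenvalue measures the worst part. The smaller ones tell whether the coarser structure of $\mathcal G$ survives the contraction. We therefore ask whether one partitioning can reverse all the interlacing inequalities at once.

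We show that it can. For instance, there is always a partitioning into $k=2\ell\le n$ parts with
$$\mu_j\le\nu_j\le C(\log \ell)^4\frac{\mu_j}{\sqrt{\mu_{\ell+1}}},\qquad j=1,\dots,\ell .$$
The bound is relative: an eigenvalue that is tiny in $\mathcal G$ remains proportionally tiny in the quotient. Theorem 4.1 gives the trade-off for every $k\ge \ell$. Theorem 4.2 gives the converse of (1), and its counterpart for the normalized cut [20].

The proof has two main steps. First the graph is cut into small *cells*, on which all functions of low energy are nearly constant. The cells are chosen so that their boundaries do not concentrate in any set of nodes. Then the cells are joined independently at random to $\ell$ fixed sets. The expected quotient has the desired eigenvalues, and independence lets us pass from the expectation to one outcome.

Section 2 collects notation and the results that we quote, and Section 3 recalls the case of two parts. The theorems are stated and proved in Section 4. Lower bounds are given in Section 5, and remaining questions in Section 6.

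Higher-order Cheeger inequalities were introduced in [12, 15]. Y. Li [14] recently proved the sharp form, $k$ disjoint sets of conductance $O(\sqrt{\mu_k\log k})$, and reports that Lau obtained it independently; see also [10]. Closest to our work is that of Kwok, Lau, Lee, Oveis Gharan and Trevisan [9], where the ratio $\mu_j/\sqrt{\mu_{\ell+1}}$ appears. They find $k$ disjoint sets of conductance $O(k^7)\mu_k/\sqrt{\mu_{k+1}}$, and $(1-\delta)k$ sets with $\delta^{-8}\log^2k$ in place of $k^7$. In these results the sets need not cover the graph, and each family of sets controls one eigenvalue. Partitionings into well connected parts are studied in [19, 21], with losses polynomial in $k$. In graph coarsening [7, 16], the eigenvalues of the coarse graph are bounded in terms of an approximation error of the chosen coarsening. The sparsifiers in [13] delete and reweight edges, so their cuts are not cuts of $\mathcal G$.

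Our proof borrows several ideas. Random partitioning at the scale of the distance to a set of centers comes from [1, 11]. The minimax passage to a random contraction is used for vertex sparsifiers in [18]. Stable sets are taken from [10, 14], and our condition on the cell boundaries is related to boundary-linkedness [5].

## 2 Notation and Preliminaries

The letter $C$ denotes an absolute constant that may change between occurrences. The node set is $V$, and $B=(b_{uv})$ is the symmetric, nonnegative matrix of edge weights. Loops are allowed. The degrees are $d_v=\sum_ub_{uv}$, and we put $D=\operatorname{diag}(d)$ and $A=D^{-1/2}BD^{-1/2}$. For sets of nodes we write
$$b(U,W)=\sum_{u\in U,\,v\in W}b_{uv},\qquad \operatorname{cut}(U)=b(U,V\setminus U),\qquad \operatorname{Vol}(U)=\sum_{v\in U}d_v .$$
The conductance of a nonempty set is $h(U)=\operatorname{cut}(U)/\operatorname{Vol}(U)$.

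For a weight $\omega:V\to[0,\infty)$ and a function $f$ on $V$, let
$$\omega(U)=\sum_{v\in U}\omega(v),\qquad \|f\|_\omega^2=\sum_v\omega(v)f(v)^2,\qquad \mathcal E(f)=\sum_{\{u,v\}}b_{uv}(f(u)-f(v))^2 .$$
Every quadratic form is extended to maps $H:V\to\mathbb R^N$ by summing over the coordinates. Eigenfunctions are those of $I-D^{-1}B$.

A $k$-partitioning $\mathcal P$ consists of $k$ disjoint nonempty sets $V_i$ that cover $V$. Column $i$ of $Y$ is $D^{1/2}1_{V_i}/\sqrt{\operatorname{Vol}(V_i)}$. The $\nu_j$ are thus the min-max values of $\mathcal E(g)/\|g\|_d^2$ over functions $g$ that are constant on the parts. In particular, refining $\mathcal P$ does not increase any $\nu_j$. The normalized cut is
$$\mathrm{NCut}=\sum_ih(V_i)=\operatorname{tr}\Gamma .$$
A subscript $\mathcal G$ on a cut function denotes its minimum over all $k$-partitionings.

Let $\partial_{\mathcal P}(v)$ be the total weight of the edges from $v$ to other parts. If $g$ is constant on the parts and $f$ is arbitrary, then summing over the edges between parts gives
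$$\mathcal E(g)\le2\|g\|^2_{\partial_{\mathcal P}},\qquad \mathcal E(g)\le3\mathcal E(f)+3\|f-g\|^2_{\partial_{\mathcal P}}. \tag{2}$$
By the first inequality, $p$ disjoint sets of conductance at most $\eta$ force $\mu_p\le2\eta$.

Put $\mathrm{TV}(y)=\sum_{\{u,v\}}b_{uv}|y(u)-y(v)|$. The coarea formula for $y\ge0$ and the Cauchy–Schwarz inequality give
$$\mathrm{TV}(y)=\int_0^\infty\operatorname{cut}(\{y>s\})\,ds,\qquad \mathrm{TV}(f^2)\le\sqrt{2\mathcal E(f)}\,\|f\|_d. \tag{3}$$
Both remain valid when the edge sums are restricted to a subset of the edges.

Following [14], a set $K$ is *$\eta$-stable* if
$$b(U,V\setminus K)\le b(U,K\setminus U)+\eta\operatorname{Vol}(U)\qquad\text{for all }U\subseteq K. \tag{4}$$
If $K$ minimizes $\operatorname{cut}-\eta\operatorname{Vol}$ over the subsets of a given set, then comparison with $K\setminus U$ shows that $K$ is $\eta$-stable.

We use three known results.

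**(R1)** [14, Theorem 1.1]. For $1\le\ell\le n$ there are $\ell$ disjoint nonempty sets of conductance at most $C\sqrt{\mu_\ell\log(\ell+1)}$.

**(R2)** [17, Theorem 1.4]. Let $\xi_1,\dots,\xi_m$ be independent, finitely supported random vectors with $\sum_i\mathbb E\,\xi_i\xi_i^T\preceq I$ and $\mathbb E|\xi_i|^2\le\varepsilon$. Then $\sum_i\xi_i\xi_i^T\preceq(1+\sqrt\varepsilon)^2I$ with positive probability. In [17] the expectations sum to $I$, which can be arranged by adding short deterministic vectors.

**(R3)** The matrix Chernoff bound [22]. If $E_1,\dots,E_p$ are independent random orthogonal projectors in dimension at most $\ell$, and $\mathbb EE_t\preceq I/8$, then
$$\Pr\Big[\lambda_{\max}\Big(\sum_tE_t\Big)\ge p/2\Big]\le\ell\,(e^3/4^4)^{p/8}\le \ell e^{-0.3p}.$$

The following two lemmas are of a standard type. They are proved in Appendix A.

**Lemma 2.1.** *Let $\mathcal F$ be a positive definite quadratic form on a space $\mathcal X$ of functions on $V$, and let $M_1,\dots,M_m$ be quadratic forms on $\mathcal X$. Suppose that every map $H$ with coordinates in $\mathcal X$ satisfies $M_i(H)\le\mathcal F(H)$ for some $i$. Then some convex combination of the $M_i$ is at most $\mathcal F$ on all of $\mathcal X$.*

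**Lemma 2.2.** *Let $H:V\to\mathbb R^N$, $a_1,\dots,a_r\in\mathbb R^N$ and $s>0$. There is a random partitioning of $V$ with the following properties.*

*(a) Nodes $u,v$ are separated with probability at most $C\sqrt{1+\log r}\,|H(u)-H(v)|/s$.*

*(b) If $u,v$ are in the same part, and $H(u)$ and $H(v)$ are both within distance $s$ of the set $\{a_1,\dots,a_r\}$, then $|H(u)-H(v)|\le8s$.*

## 3 The Quotient of a 2-partitioning

Let $h_{\mathcal G}$ be the least conductance of a set with at most half the total volume. The improved Cheeger inequality [9] states that
$$h_{\mathcal G}\le C\ell\,\frac{\mu_2}{\sqrt{\mu_{\ell+1}}}. \tag{5}$$
For $k=2$ the matrix $\Gamma$ has one nonzero eigenvalue, $\nu_2=\Psi^{\rm cut}=\mathrm{NCut}$, whose minimum is at most $2h_{\mathcal G}$. Hence some 2-partitioning satisfies $\mu_2\le\nu_2\le C\mu_2/\sqrt{\mu_3}$. This is reverse interlacing for two parts.

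The factor $\ell$ in (5) is the price of passing from a step function with many values to a single cut. Indeed, every $k$-partitioning satisfies $h_{\mathcal G}\le Ck\nu_2$ [9, Section 1.6]. This suggests that the factor should disappear if we keep about $\ell$ parts. The difficulty is to make the same parts serve all the eigenvalues.

## 4 Multiway Partitioning and Reverse Interlacing

**Theorem 4.1.** *Let $2\le\ell<n$ and $\ell\le k\le n$. There is a $k$-partitioning such that*
$$\mu_j\le\nu_j\le C\,\frac{k}{k-\ell+1}\,(\log\ell)^4\,\frac{\mu_j}{\sqrt{\mu_{\ell+1}}},\qquad j=1,\dots,\ell .$$

Thus $k=\lceil(1+\varepsilon)\ell\rceil$ parts cost a factor $O(1/\varepsilon)$ for $0<\varepsilon\le1$, and $k=\ell$ parts cost a factor $k$. For the trace of $\Gamma$ no extra parts are needed.

**Theorem 4.2.** *For $2\le k<n$,*
$$\sum_{j=2}^k\mu_j\le\mathrm{NCut}_{\mathcal G}\le\frac{C(\log k)^4}{\sqrt{\mu_{k+1}}}\sum_{j=2}^k\mu_j,\qquad\quad L_k\le\Psi^{\rm cut}_{\mathcal G}\le\frac{C\sqrt k\,(\log k)^4}{\sqrt{\mu_{k+1}}}\,L_k .$$

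In words:

> *If $\mu_{k+1}$ is bounded away from zero, then the first $k$ eigenvalues determine the optimal normalized cut into $k$ parts up to a polylogarithmic factor, however small that cut is.*

The construction is outlined in Algorithm 1.

> **Algorithm 1. Construction of the partitioning.**
>
> 1. Find at most $\ell$ sets whose averages serve as centers for every map $H$ (Section 4.1).
> 2. Cut the graph into cells with a thin boundary (Sections 4.2 and 4.3).
> 3. Choose exactly $\ell$ terminals, and give each cell an independent random terminal as its label (Section 4.4).
> 4. Keep at most $k-\ell$ cells as separate parts, and group the others by label (Section 4.5).

Throughout this section we write
$$\mu=\mu_{\ell+1},\qquad\phi=\sqrt\mu\le\sqrt2,\qquad\Lambda=1+\log\ell .$$
For a function $y\ge0$ and a set $U$, put
$$\operatorname{cap}(y)=\mathrm{TV}(y)+\phi\sum_vd_vy(v),\qquad\operatorname{cap}(U)=\operatorname{cut}(U)+\phi\operatorname{Vol}(U).$$
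By (3), $\operatorname{cap}(y)=\int_0^\infty\operatorname{cap}(\{y>s\})\,ds$, and
$$\operatorname{cap}(z^2)\le2\phi\|z\|_d^2+\mathcal E(z)/\phi. \tag{6}$$
We call a weight $\omega$ *$\alpha$-thin* if $\omega(U)\le\alpha\operatorname{cap}(U)$ for all $U\subseteq V$. Integration over level sets then gives
$$\|z\|_\omega^2\le\alpha\operatorname{cap}(z^2)\qquad\text{for all } z. \tag{7}$$
A partitioning $\mathcal P$ is $\alpha$-thin if $\partial_{\mathcal P}$ is. The common refinement of an $\alpha$-thin and an $\alpha'$-thin partitioning is $(\alpha+\alpha')$-thin.

Disjoint $\eta$-stable sets $K_i$, together with the rest of $V$, form a $(3+2\eta/\phi)$-thin partitioning. Indeed, by (4), the edges inside $U$ that join different parts have weight at most
$$\sum_ib(U\cap K_i,V\setminus K_i)\le\operatorname{cut}(U)+\eta\operatorname{Vol}(U).$$
They count twice in $\partial_{\mathcal P}(U)$, and the edges leaving $U$ count at most once.

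### 4.1 A Set of Centers

To avoid the square-root loss in Cheeger's inequality, we first work in an auxiliary graph. The resolvent
$$R=\mu\big((1+\mu)I-D^{-1}B\big)^{-1}$$
is a stochastic matrix, as its Neumann series shows, and $B'=DR$ is symmetric. So $B'$ defines a graph with the same degrees as $\mathcal G$. We mark its quantities with a prime. Its Laplacian eigenvalues are $\mu_j/(\mu+\mu_j)$. Hence $\mathcal E'\le\mathcal E/\mu$ and $\mu'_{\ell+1}=1/2$. In particular, at most $\ell$ disjoint sets can have $h'<1/4$.

Given disjoint sets $S_1,\dots,S_r$, let $a_i(f)$ be the degree-weighted mean of $f$ on $S_i$, and define
$$\mathcal F(f)=\sum_{i=1}^r\sum_{v\in S_i}d_v\,(f(v)-a_i(f))^2+\frac\Lambda\mu\,\mathcal E(f).$$

**Lemma 4.3.** *There are disjoint sets $S_1,\dots,S_r$, with $1\le r\le\ell$ and $h'(S_i)<1/4$, such that for all $f$ and $z$,*
$$\Lambda\mathcal E(f)\le\phi^2\mathcal F(f)\le C\Lambda^2\mathcal E(f), \tag{8}$$
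$$\|z\|_d^2\le C\Big(\mathcal E(z)/\mu+\sum_i\|z1_{S_i}\|_d^2\Big). \tag{9}$$

*Proof.* Let $q=\lceil\log_2(\ell+1)\rceil$ and $\delta=1/(32q)$. Call a nonempty set $S$ a *core* if $h'(S)<1/4$ and
$$b'(U,S\setminus U)\ge\delta\min(\operatorname{Vol}(U),\operatorname{Vol}(S\setminus U))\qquad\text{for all }U\subseteq S.$$

We claim that every set $W$ with $h'(W)\le1/8$ contains a core. Suppose that it does not. Given $W_1\subseteq W$ with $h'(W_1)<1/4$, take a subset $S\subseteq W_1$ of least $h'$. Since $S$ is not a core, it splits into nonempty sets $U_1,U_2$ with $b'(U_1,U_2)<\delta\min_i\operatorname{Vol}(U_i)$. As $h'(U_2)\ge h'(S)$,
$$\operatorname{cut}'(U_1)=\operatorname{cut}'(S)+2b'(U_1,U_2)-\operatorname{cut}'(U_2)\le(h'(S)+2\delta)\operatorname{Vol}(U_1),$$
and likewise for $U_2$. Thus $W_1$ contains two disjoint sets with $h'\le h'(W_1)+2\delta$. Starting from $W$ and doubling $q$ times, we obtain $2^q>\ell$ disjoint sets with $h'\le3/16$. This is impossible, and the claim follows.

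Let $S_1,\dots,S_r$ be a maximal family of disjoint cores. Then $r\le\ell$, and $r\ge1$ because $h'(V)=0$. Apply Cheeger's inequality [3] inside each core, with loops added to preserve the degrees. It bounds the double sum in $\mathcal F(f)$ by $2\delta^{-2}\mathcal E'(f)$, which proves (8).

Let $S_0$ be the set of remaining nodes, and put $z_0=z1_{S_0}$. By the claim, every nonempty subset of $S_0$ has $h'>1/8$. So (3) gives $\|z_0\|_d^2/8\le\sqrt{2\mathcal E'(z_0)}\,\|z_0\|_d$. Therefore
$$\|z_0\|_d^2\le128\,\mathcal E'(z_0)\le256\,\mathcal E'(z)+512\,\|z-z_0\|_d^2,$$
and (9) follows. ∎

We fix these sets. Taking $z=f$ in (9) gives
$$\|f\|_d^2\le C\Big(\mathcal F(f)+\sum_i\operatorname{Vol}(S_i)\,a_i(f)^2\Big). \tag{10}$$
For a map $H$, let $Z_H(v)=\min_i|H(v)-a_i(H)|$ be the distance to the nearest center. Then $\mathcal E(Z_H)\le\mathcal E(H)$, and (9) gives $\|Z_H\|_d^2\le C\mathcal F(H)$. By (6) and (8),
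$$\operatorname{cap}(Z_H^2)\le C\phi\,\mathcal F(H). \tag{11}$$

The $S_i$ may have large boundaries in $\mathcal G$, so we smooth them. The functions $\chi_i=R1_{S_i}$ are nonnegative, their sum is at most 1, and
$$a_i(\chi_i)=1-h'(S_i)>\tfrac34,\qquad\|\chi_i\|_d^2\le\operatorname{Vol}(S_i),\qquad\mathcal E(\chi_i)\le\mu\operatorname{Vol}(S_i). \tag{12}$$
The last inequality holds because $x\mu^2/(\mu+x)^2\le\mu$ for $x\ge0$.

**Lemma 4.4.** *There are disjoint $64\phi$-stable sets $K_1,\dots,K_r$ with $\operatorname{Vol}(K_i)\ge\operatorname{Vol}(S_i)/6$ such that, for every $f$, the function $z=\sum_i(f-a_i(f))1_{K_i}$ satisfies $\operatorname{cap}(z^2)\le C\phi\,\mathcal F(f)$.*

*Proof.* By (12) and Markov's inequality for $1-\chi_i$ on $S_i$, the set $\{\chi_i>5/8\}$ has volume at least $\operatorname{Vol}(S_i)/3$. Also $\mathrm{TV}(\chi_i^2)\le\sqrt2\,\phi\operatorname{Vol}(S_i)$. By the coarea formula, some level set $W_i=\{\chi_i>s\}$ with $1/2\le s\le5/8$ satisfies
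$$\operatorname{cut}(W_i)\le\tfrac{64\sqrt2}{9}\,\phi\operatorname{Vol}(S_i)\le32\phi\operatorname{Vol}(W_i).$$
The $W_i$ are disjoint because $\sum_i\chi_i\le1$. Let $K_i$ minimize $\operatorname{cut}-64\phi\operatorname{Vol}$ over the subsets of $W_i$. It is $64\phi$-stable, and comparison with $W_i$ gives $\operatorname{Vol}(K_i)\ge\operatorname{Vol}(W_i)/2$.

Since $\chi_i>1/2$ on $K_i$, and $d_v\chi_i(v)=\sum_{u\in S_i}b'_{uv}$,
$$\|z\|_d^2\le2\sum_i\sum_{u\in S_i}\sum_vb'_{uv}(f(v)-a_i(f))^2\le8\mathcal E'(f)+4\sum_i\sum_{u\in S_i}d_u(f(u)-a_i(f))^2\le8\mathcal F(f).$$
Let $\tau$ be the contribution to $\mathrm{TV}(z^2)$ of the edges inside the sets $K_i$. On these edges $z$ and $f$ have the same differences, so $\tau\le\sqrt{2\mathcal E(f)}\,\|z\|_d\le C\phi\,\mathcal F(f)$. The other edges contribute at most
$$\sum_i\sum_{v\in K_i}b(\{v\},V\setminus K_i)\,z(v)^2\le\tau+64\phi\|z\|_d^2,$$
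where we have integrated (4) over the level sets of $z^2$. ∎

### 4.2 A Thin Partitioning for One Map

Partitioning the graph at the local scale $Z_H$ would approximate $H$ well, but the boundary might concentrate. We enlarge the scale wherever this happens, by a sequence of minimum cuts. The factor $1/2$ in (15) below prevents the boundaries between different scales from accumulating.

**Lemma 4.5.** *For every $H:V\to\mathbb R^N$ there are a 5-thin partitioning $\mathcal P$ and a map $G$, constant on its parts, such that*
$$\|H-G\|^2_{\phi d+\partial_{\mathcal P}}\le C\phi\,\mathcal F(H).$$

*Proof.* We may assume that $H$ is not constant. For each integer $t$, let $W_t$ minimize $\operatorname{cap}$ among the level sets $\{Z_H>s\}$ with $2^{t-1}\le s\le2^t$. Then $W_t\subseteq W_{t-1}$. By the coarea formula and (11),
$$\sum_t4^t\operatorname{cap}(W_t)\le\tfrac43\operatorname{cap}(Z_H^2)\le C\phi\,\mathcal F(H). \tag{13}$$

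*Construction.* Choose an integer $t_0$ with $4^{t_0}\operatorname{Vol}(V)\le\mathcal F(H)$, and put $U_{t_0-1}=V$. Let $t\ge t_0$, and suppose that $U_{t-1}\supseteq W_{t-1}$ has been defined. Apply Lemma 2.2 with the centers $a_i(H)$ and $s=2^t$, and restrict the resulting partitioning to $U_{t-1}$. For $v\in U_{t-1}$, let $\beta_t(v)$ be the weight of the edges from $v$ to other parts inside $U_{t-1}$. By Lemma 2.2(a), we can fix an outcome $\mathcal P_t$ with
$$\beta_t(U_{t-1})\le C\sqrt\Lambda\,2^{-t}\sum_{\{u,v\}\subseteq U_{t-1}}b_{uv}|H(u)-H(v)|. \tag{14}$$
Let $U_t$ minimize
$$J_t(U)=b(U,U_{t-1}\setminus U)+\tfrac12b(U,V\setminus U_{t-1})+\phi\operatorname{Vol}(U)-\beta_t(U) \tag{15}$$
subject to $W_t\subseteq U\subseteq U_{t-1}$. From $J_t(U_t)\le J_t(W_t)$ we get
$$\tfrac12\operatorname{cap}(U_t)\le\operatorname{cap}(W_t)+\beta_t(U_{t-1}). \tag{16}$$
The right-hand side tends to zero, so $U_t$ is empty for large $t$. The shells $\Delta_t=U_{t-1}\setminus U_t$ therefore cover $V$. Let $\mathcal P$ consist of the nonempty intersections of $\Delta_t$ with the parts of $\mathcal P_t$, for all $t\ge t_0$.

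*Thinness.* Fix $U\subseteq V$ and put $X_t=U\cap\Delta_t$. The inequality $J_t(U_t)\le J_t(U_t\cup X_t)$ reads
$$b(X_t,U_t)+\beta_t(X_t)\le b(X_t,\Delta_t\setminus U)+\tfrac12b(X_t,V\setminus U_{t-1})+\phi\operatorname{Vol}(X_t).$$
Let $w$ be the weight of the edges inside $U$ that join different shells, and sum over $t$. Each such edge appears on the left with coefficient 1 and on the right with coefficient $1/2$. Every other edge on the right leaves $U$, and appears only once. Hence
$$\tfrac12w+\sum_t\beta_t(X_t)\le\operatorname{cap}(U).$$
It follows that
$$\partial_{\mathcal P}(U)\le\operatorname{cut}(U)+2w+\sum_t\beta_t(X_t)\le5\operatorname{cap}(U).$$

*Approximation.* Define $\sigma=2^t$ on $\Delta_t$. Since $\Delta_t$ is disjoint from $W_t$, we have $Z_H\le\sigma$. On each part, let $G$ be the value of $H$ at one of its nodes. Lemma 2.2(b) gives $|H-G|\le8\sigma$. The weight $\phi d+\partial_{\mathcal P}$ is 6-thin, so by (7) it remains to show that $\operatorname{cap}(\sigma^2)\le C\phi\,\mathcal F(H)$.

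By the coarea formula,
$$\operatorname{cap}(\sigma^2)=4^{t_0}\phi\operatorname{Vol}(V)+3\sum_{t\ge t_0}4^t\operatorname{cap}(U_t).$$
The sum of $2^t$ over those $t\ge t_0$ with $u,v\in U_{t-1}$ is at most $2\min(\sigma(u),\sigma(v))$. Thus (13), (14), (16) and the Cauchy–Schwarz inequality give
$$\operatorname{cap}(\sigma^2)\le C\phi\,\mathcal F(H)+C\sqrt{\Lambda\mathcal E(H)}\,\|\sigma\|_d\le C\phi\,\mathcal F(H)+C\sqrt{\phi\,\mathcal F(H)\operatorname{cap}(\sigma^2)} .$$
The last step uses (8) and $\phi\|\sigma\|_d^2\le\operatorname{cap}(\sigma^2)$. Solving this quadratic inequality completes the proof. ∎

### 4.3 A Thin Partitioning for All Functions

The partitioning in Lemma 4.5 depends on $H$. We remove this dependence by overlaying $O(\Lambda)$ such partitionings. The number of parts does not matter at this stage.

**Lemma 4.6.** *There is a $C\Lambda$-thin partitioning $\mathcal P^*$ with the following property. For every $f$ there is a function $g$, constant on its parts, such that every $\alpha$-thin weight $\omega$ satisfies*
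$$\|f-g\|_\omega^2\le C\alpha\phi\,\mathcal F(f).$$

*Proof.* Let $\mathcal X$ be the span of eigenfunctions $2,\dots,\ell$, with the inner product defined by $\mathcal F$. For a partitioning $\mathcal P$, consider the quadratic form
$$M_{\mathcal P}(f)=\min_g\|f-g\|^2_{\phi d+\partial_{\mathcal P}},$$
where $g$ is constant on the parts. By Lemmas 4.5 and 2.1, there is a random 5-thin $\mathcal P$ with $\mathbb EM_{\mathcal P}\le C_1\phi\,\mathcal F$ on $\mathcal X$, for an absolute constant $C_1$.

Let $E_{\mathcal P}$ be the spectral projector of $M_{\mathcal P}$ on $\mathcal X$ for the eigenvalues larger than $8C_1\phi$. Then $\mathbb EE_{\mathcal P}\preceq I/8$. By (R3) with $p=\lceil4\Lambda\rceil$, there are 5-thin partitionings $\mathcal P_1,\dots,\mathcal P_p$ such that
$$\Sigma:=\sum_{t=1}^p(I-E_{\mathcal P_t})\succeq\frac p2\,I .$$
Their common refinement $\mathcal P^*$ is $5p$-thin.

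For $f\in\mathcal X$ put $f_t=(I-E_{\mathcal P_t})\Sigma^{-1}f$. Then
$$\sum_tf_t=f,\qquad\sum_t\mathcal F(f_t)=\langle f,\Sigma^{-1}f\rangle_{\mathcal F}\le\frac2p\,\mathcal F(f),\qquad M_{\mathcal P_t}(f_t)\le8C_1\phi\,\mathcal F(f_t).$$
Let $g_t$ attain the minimum in $M_{\mathcal P_t}(f_t)$, and put $z_t=f_t-g_t$. Inside the parts of $\mathcal P_t$, the functions $z_t$ and $f_t$ have the same differences. Treating the edges between parts and inside parts separately, we get
$$\operatorname{cap}(z_t^2)\le M_{\mathcal P_t}(f_t)+\sqrt{2\mathcal E(f_t)}\,\|z_t\|_d\le C\phi\,\mathcal F(f_t).$$
For $g=\sum_tg_t$, inequality (7) now gives
$$\|f-g\|_\omega^2\le p\sum_t\|z_t\|_\omega^2\le C\alpha\phi\,\mathcal F(f).$$

A general $f$ is the sum of a constant, a function $f_{\rm lo}\in\mathcal X$, and a function $f_{\rm hi}$ with $\mu\|f_{\rm hi}\|_d^2\le\mathcal E(f_{\rm hi})\le\mathcal E(f)$. By (6) and (7), $\|f_{\rm hi}\|_\omega^2\le3\alpha\phi\,\mathcal F(f)$. Moreover $\mathcal F(f_{\rm hi})\le2\mathcal F(f)$, so $\mathcal F(f_{\rm lo})\le6\mathcal F(f)$. It therefore suffices to approximate $f_{\rm lo}$ as above and add the constant. ∎

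### 4.4 A Random Labeling

Take the $\ell$ sets in (R1), and replace each by a subset of least conductance. The resulting sets $F_1,\dots,F_\ell$ satisfy $h(F_j)\le C\sqrt\Lambda\,\phi$. Each $F_j$ minimizes $\operatorname{cut}-h(F_j)\operatorname{Vol}$ over its subsets, so it is $h(F_j)$-stable.

The *cells* are the parts of the common refinement of three partitionings: $\mathcal P^*$, the sets $K_i$ with the rest of $V$, and the sets $F_j$ with the rest of $V$. Write $\partial$ for the boundary weight of this refinement. It is $C\Lambda$-thin. There are at least two cells, so every cell $X$ has $\partial(X)=\operatorname{cut}(X)>0$. Let $\bar f$ be the function obtained by averaging $f$ over each cell with weight $\partial$. By Lemma 4.6,
$$\|f-\bar f\|_\partial^2\le C\Lambda\phi\,\mathcal F(f). \tag{17}$$

**Lemma 4.7.** *There is a random map $\iota:V\to\{1,\dots,r\}$ that is constant on cells, independent on different cells, and equal to $i$ on $K_i$, such that*
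$$\mathbb E\|f-a_\iota(f)\|_\partial^2\le C\Lambda\phi\,\mathcal F(f)\qquad\text{for all }f, \tag{18}$$
$$\mathbb E\,\partial(\{\iota=i\})\le C\Lambda^2\phi\operatorname{Vol}(S_i),\qquad i=1,\dots,r. \tag{19}$$
*Here $a_\iota(f)$ is the function $v\mapsto a_{\iota(v)}(f)$.*

*Proof.* Given a map $H$, put $\iota=i$ on $K_i$. On every other cell, choose the center $a_i(H)$ nearest to $\bar H$. On those cells
$$|H-a_\iota(H)|\le2|H-\bar H|+Z_H .$$
Use (17), (7) and (11) there, and use (7) and Lemma 4.4 on the sets $K_i$. This gives $\|H-a_\iota(H)\|_\partial^2\le C\Lambda\phi\,\mathcal F(H)$.

Both sides are unchanged when a constant is added to $H$. Lemma 2.1, applied on a complement of the constants, gives a random $\iota$ that satisfies (18). The expectation in (18) depends only on the distribution of $\iota$ on each single cell. We may therefore draw the cells independently.

By (12), $\mathcal F(\chi_i)\le2\Lambda\operatorname{Vol}(S_i)$ and
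$$\tfrac9{16}\,\partial(\{\iota=i\})\le\|a_\iota(\chi_i)\|_\partial^2\le2\|\chi_i-a_\iota(\chi_i)\|_\partial^2+2\|\chi_i\|_\partial^2 .$$
The last term is at most $C\Lambda\phi\operatorname{Vol}(S_i)$ by (6), (7) and (12). Taking expectations and using (18) proves (19). ∎

So far there are $r\le\ell$ labels, and we need exactly $\ell$. Each $F_j$ is a union of cells, and
$$\partial(F_j)\le C\Lambda\operatorname{cap}(F_j)\le C\Lambda^2\phi\operatorname{Vol}(F_j).$$
Hence $F_j$ contains a cell $X_j$ with
$$\partial(X_j)\le C\Lambda^2\phi\operatorname{Vol}(X_j). \tag{20}$$
For $0\le m\le\ell$, form a list consisting of $X_1,\dots,X_m$ and of those sets $K_i\setminus(X_1\cup\dots\cup X_m)$ that have more than half the volume of $K_i$. The list has $r\le\ell$ members for $m=0$, and at least $\ell$ members for $m=\ell$. Its length grows by at most one at each step. So for some $m$ it has exactly $\ell$ members $T_1,\dots,T_\ell$. We call these disjoint sets *terminals*.

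Each terminal either lies in some $K_i$ or is a single cell outside all of them. The terminals in $K_i$ have total volume at least
$$\operatorname{Vol}(K_i)/2\ge\operatorname{Vol}(S_i)/12. \tag{21}$$

We now define a random labeling $\pi:V\to\{1,\dots,\ell\}$. On $T_j$ put $\pi=j$. For every other cell, independently, draw its value $i$ of $\iota$. Then choose one of the terminals in $K_i$, with probability proportional to volume, and use its index as the label.

For $x\in\mathbb R^\ell$, let $x_\pi$ be the function $v\mapsto x_{\pi(v)}$, and put
$$\bar{\mathcal E}(x)=\mathbb E\,\mathcal E(x_\pi),\qquad\|x\|_T^2=\sum_j\operatorname{Vol}(T_j)\,x_j^2 .$$

**Proposition 4.8.** *The eigenvalues $\bar\nu_1\le\dots\le\bar\nu_\ell$ of $\bar{\mathcal E}$ relative to $\|\cdot\|_T^2$ satisfy $\bar\nu_j\le C\Lambda^4\mu_j/\phi$.*

*Proof.* We first show that
$$\mathbb E\,\partial(\{\pi=j\})\le C\Lambda^2\phi\operatorname{Vol}(T_j).$$
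If $T_j$ is one of the selected cells, its own contribution $\partial(T_j)$ is bounded by (20). Otherwise $T_j\subseteq K_i\subseteq\{\iota=i\}$ and $\operatorname{Vol}(T_j)\ge\operatorname{Vol}(S_i)/12$, so (19) applies. Nonterminal cells receive label $j$ only if $T_j$ lies in some $K_i$. By (21) their expected contribution is at most
$$\frac{12\operatorname{Vol}(T_j)}{\operatorname{Vol}(S_i)}\,\mathbb E\,\partial(\{\iota=i\}),$$
and (19) applies again. The first inequality in (2) now gives
$$\bar\nu_\ell\le C\Lambda^2\phi. \tag{22}$$

Next we treat the small eigenvalues. Define a linear map $f\mapsto x(f)\in\mathbb R^\ell$ as follows. If $T_j\subseteq K_i$, let $x_j(f)=a_i(f)$. Otherwise let $x_j(f)$ be the value of $\bar f$ on the cell $T_j$. Then $x(f)_\pi=a_\iota(f)$, except on terminals of the second kind. On these, $\bar f$ is the best constant approximation of $f$ in $\|\cdot\|_\partial$. So (2), (18) and (8) give
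$$\bar{\mathcal E}(x(f))\le3\mathcal E(f)+C\Lambda\phi\,\mathcal F(f)\le C\Lambda^3\mathcal E(f)/\phi. \tag{23}$$
By (10), (8) and (21), there is an absolute constant $C_2$ with
$$\|f\|_d^2\le C_2\big(\Lambda^2\mathcal E(f)/\mu+\|x(f)\|_T^2\big).$$

Suppose that $\mu_j\le\mu/(2C_2\Lambda^2)$. Then $\|f\|_d^2\le2C_2\|x(f)\|_T^2$ on the span of the first $j$ eigenfunctions. The image of this span has dimension $j$, and (23) gives $\bar\nu_j\le C\Lambda^3\mu_j/\phi$.

If instead $\mu_j>\mu/(2C_2\Lambda^2)$, then (22) gives $\bar\nu_j\le C\Lambda^2\mu/\phi\le C\Lambda^4\mu_j/\phi$. ∎

### 4.5 From the Labeling to a Partitioning

*Proof of Theorem 4.2.* The lower bounds follow from interlacing. Take $\ell=k$. The sets $\{\pi=j\}$ contain the terminals $T_j$, so they form a $k$-partitioning. With $e_j$ the coordinate vectors,
$$\mathbb E\,\mathrm{NCut}\le\sum_j\frac{\bar{\mathcal E}(e_j)}{\operatorname{Vol}(T_j)}=\sum_j\bar\nu_j\le\frac{C\Lambda^4}\phi\sum_{j=2}^k\mu_j .$$
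Some outcome is no larger than the expectation. Since $\Gamma$ is positive semidefinite, $\Psi^{\rm cut}\le\operatorname{tr}\Gamma=\mathrm{NCut}$. Finally, $\sum_{j=2}^k\mu_j\le\sqrt k\,L_k$. ∎

*Proof of Theorem 4.1.* Let $m_x=\mathbb E\,x_\pi$, a function that is constant on cells. Since different cells are independent,
$$\bar{\mathcal E}(x)=\mathcal E(m_x)+\sum_{\text{cells }X}\operatorname{cut}(X)\,\mathbb E\big(x_{\pi(X)}-m_x(X)\big)^2. \tag{24}$$
As $\mathcal G$ is connected, $\bar{\mathcal E}$ defines an inner product on $\mathbb R^\ell$ modulo the constant vectors. In this space, of dimension $\ell-1$, define independent random vectors $\xi_X$ by
$$\langle\xi_X,x\rangle=\sqrt{\operatorname{cut}(X)}\,\big(x_{\pi(X)}-m_x(X)\big).$$
By (24), $\sum_X\mathbb E\,\xi_X\xi_X^T\preceq I$, and hence $\sum_X\mathbb E|\xi_X|^2<\ell$.

Put $\varepsilon=\ell/(k-\ell+1)$. Call a cell *heavy* if $\mathbb E|\xi_X|^2>\varepsilon$, and *light* otherwise. There are at most $k-\ell$ heavy cells. Cells inside terminals have $\xi_X=0$ and are light. By (R2), the light cells can be labeled so that
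$$\sum_{X\text{ light}}\langle\xi_X,x\rangle^2\le(1+\sqrt\varepsilon)^2\,\bar{\mathcal E}(x)\qquad\text{for all }x.$$
Group the light cells by label, and make each heavy cell a part of its own. This gives at most $k$ parts.

For $x\in\mathbb R^\ell$, let $g_x$ equal $x_\pi$ on the light cells and $m_x$ on the heavy cells. This function is constant on the parts and depends linearly on $x$. It equals $x_j$ on $T_j$, so $\|g_x\|_d\ge\|x\|_T$. By (2) and (24),
$$\mathcal E(g_x)\le2\mathcal E(m_x)+4\|g_x-m_x\|_\partial^2\le\big(2+4(1+\sqrt\varepsilon)^2\big)\bar{\mathcal E}(x)\le10(1+\varepsilon)\,\bar{\mathcal E}(x).$$
The min-max principle gives
$$\nu_j\le10\,\frac{k+1}{k-\ell+1}\,\bar\nu_j,\qquad j=1,\dots,\ell .$$
Apply Proposition 4.8, and refine the partitioning arbitrarily until it has exactly $k$ parts. ∎

## 5 Examples

The following graphs show that each type of factor in the theorems is needed.

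**Cycles.** For the unweighted cycle, $\mu_j=2\sin^2(\pi\lfloor j/2\rfloor/n)$, which is of order $(j/n)^2$ for $j\ge2$. The quotient of any $k$-partitioning has volume $2n$, and it has a spanning tree whose edges have weight at least 1.

In a node-weighted tree one can delete at most $i$ nodes so that each remaining component has at most $1/(i+1)$ of the weight. Apply this with $i=\lfloor j/2\rfloor-1$, once to the number of nodes and once to the volume. If nothing has been deleted, delete one arbitrary node. Then between 1 and $j-1$ nodes are deleted, and each component has at most $3k/j$ nodes and volume at most $6n/j$.

If $g$ vanishes on the deleted nodes, the Cauchy–Schwarz inequality along tree paths gives $\|g\|_d^2\le18nk\,\mathcal E(g)/j^2$. Thus $\nu_j\ge j^2/(18nk)$. For $k\le2\ell$, every $k$-partitioning therefore satisfies
$$\nu_j\ge\frac1C\,\frac{\mu_j}{\sqrt{\mu_{\ell+1}}},\qquad j=2,\dots,\ell .$$

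**Spiders.** This example is a variant of the star construction in [15]. Let $p=k-\ell+1$, and assume that $q=\lfloor\ell/p\rfloor\ge2$. Take $p$ disjoint spiders with $\ell$ legs in total and at least $q$ legs each. A leg is a path of $m$ unit edges from the hub of its spider to a foot. Each foot has a loop that raises its degree to $M=2\ell m^2$.

Functions that vanish at the hubs and are linear on the legs show that $\mu_\ell\le1/(mM)$. A function that vanishes at all feet has Rayleigh quotient at least $1/(2m^2)$, by the Cauchy–Schwarz inequality along the legs. Hence
$$\mu_{\ell+1}\ge\frac1{2m^2},\qquad\frac{\mu_\ell}{\sqrt{\mu_{\ell+1}}}\le\frac{\sqrt2}M .$$

Consider a $k$-partitioning in which each part lies within one spider. We claim that $\nu_\ell\ge(q-1)/(2M)$. If two feet share a part, then every $\ell$-dimensional space of functions constant on the parts contains a nonzero function that vanishes at all feet. In that case $\nu_\ell\ge1/(2m^2)$, which is enough.

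Otherwise only $p-1$ parts have no foot, so in some spider every part has exactly one foot. The part containing its hub has cut at least $q-1$ and volume at most $2M$. Every $\ell$-dimensional space as above contains a nonzero function that vanishes at all feet outside this part. On this spider the function is a multiple of the indicator of the part, and on the other spiders it vanishes at the feet. Its Rayleigh quotient is therefore at least $(q-1)/(2M)$, which proves the claim.

If some part meets two spiders, then $\nu_p>0=\mu_p$. Now join the hubs by edges of sufficiently small weight. There are finitely many partitionings, and eigenvalues are continuous. So we obtain a connected graph in which every $k$-partitioning satisfies
$$\nu_j\ge\frac{q-1}3\,\frac{\mu_j}{\sqrt{\mu_{\ell+1}}}\qquad\text{for some }2\le j\le\ell .$$
This holds for every $m$, and hence for arbitrarily small $\mu_{\ell+1}$.

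For $k=\ell$ there is a single spider. Then $\Psi^{\rm cut}\ge\nu_k\ge(k-1)/(2M)$ and $L_k\le\sqrt{k-1}/(mM)$, so
$$\Psi^{\rm cut}_{\mathcal G}\ge\sqrt{\frac{k-1}{8\mu_{k+1}}}\;L_k .$$

**Noisy Hypercubes.** We use the example of [12]. Let $16\le\ell\le k\le2\ell$ and $\varepsilon=\log16/\log k$. On $\{-1,1\}^\ell$, let $A$ be the noise operator with correlation $1-\varepsilon$. It is positive semidefinite, and $\mu_2=\dots=\mu_{\ell+1}=\varepsilon$.

By hypercontractivity [12, Section 4.4], a set containing a fraction $s$ of the nodes satisfies $1-h\le s^{\varepsilon/(2-\varepsilon)}\le s^{\varepsilon/2}$. By concavity, every $k$-partitioning has
$$\sum_{j=1}^k(1-\nu_j)=k-\mathrm{NCut}\le k^{1-\varepsilon/2}=k/4 .$$
All terms on the left are nonnegative. Thus $\nu_\ell\ge1/2$ and $\mathrm{NCut}\ge3k/4$, while $\mu_\ell/\sqrt{\mu_{\ell+1}}=\sqrt\varepsilon$.

**Discussion of Examples.** For $\ell\le k\le2\ell$, the cycles and spiders show that Theorem 4.1 is optimal apart from the factor $(\log\ell)^4$. The cycles cover the range $q\le1$, where $k/(k-\ell+1)<3$. They also show that the factor $1/\sqrt{\mu_{k+1}}$ in Theorem 4.2 is necessary, and the single spider shows the same for $\sqrt k$. By the hypercube example, the exponent 4 cannot be reduced below $1/2$ in Theorem 4.1 or in the bound for the normalized cut.

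## 6 Conclusions

Cheeger inequalities usually compare one eigenvalue with one cut value. Starting from the matrix behind Eldén's cut function, we have compared two spectra. Every connected graph can be contracted to $(1+\varepsilon)\ell$ nodes, without reweighting, so that each of its first $\ell$ eigenvalues grows by a factor at most $O(\varepsilon^{-1}\log^4\ell)/\sqrt{\mu_{\ell+1}}$. With exactly $k$ parts, the same construction gives two-sided bounds for the normalized cut and for $\Psi^{\rm cut}$, with no assumption on the eigenvectors.

These are existence results. The construction uses sets of least conductance and the theorem of Marcus, Spielman and Srivastava, and we make no claim about its running time. The parts need not be connected. The best power of the logarithm in Theorem 4.1 lies between $1/2$ and $4$, and we have not determined it.

## References

1. G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34, 2005.
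2. M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.
3. F. Chung. *Spectral Graph Theory*. AMS, 1997.
4. L. Eldén. Multiway spectral graph partitioning: cut functions, Cheeger inequalities, and a simple algorithm. arXiv:2302.03615, 2023.
5. G. Goranci, H. Räcke, T. Saranurak and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. *SODA*, 2021.
6. W. H. Haemers. Interlacing eigenvalues and graphs. *Linear Algebra Appl.* 226–228, 1995.
7. Y. Jin, A. Loukas and J. JaJa. Graph coarsening with preserved spectral properties. *AISTATS*, 2020.
8. W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
9. T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan and L. Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. *STOC*, 2013. arXiv:1301.5584.
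10. L. C. Lau. *Algorithmic Spectral Graph Theory*. Book manuscript, 2026.
11. J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160, 2005.
12. J. R. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* 61, 2014.
13. H. Li and A. Schild. Spectral subspace sparsification. *FOCS*, 2018.
14. Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.
15. A. Louis, P. Raghavendra, P. Tetali and S. Vempala. Many sparse cuts via higher eigenvalues. *STOC*, 2012.
16. A. Loukas. Graph reduction with spectral and cut guarantees. *J. Mach. Learn. Res.* 20, 2019.
17. A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182, 2015.
18. A. Moitra. Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size. *FOCS*, 2009.
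19. S. Oveis Gharan and L. Trevisan. Partitioning into expanders. *SODA*, 2014.
20. J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Trans. Pattern Anal. Mach. Intell.* 22, 2000.
21. H. Sun, Y. Zhang and Y. Zhou. Faster cluster decomposition with stronger bi-criteria guarantee. arXiv:2611.06008, 2026.
22. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

## Appendix A. Two Auxiliary Lemmas

**Proof of Lemma 2.1.** Represent the forms by matrices in an $\mathcal F$-orthonormal basis of $\mathcal X$. Every positive semidefinite matrix $W$ of trace 1 can be written as $\sum_sw_sw_s^T$. The map $H$ with coordinates $w_s$ has $\mathcal F(H)=1$ and $M_i(H)=\operatorname{tr}(WM_i)$. The hypothesis thus says that
$$\max_W\min_i\operatorname{tr}(WM_i)\le1 .$$
By the minimax theorem, some convex combination $M$ of the $M_i$ satisfies $\operatorname{tr}(WM)\le1$ for all such $W$. This means that $M\preceq I$. ∎

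**Proof of Lemma 2.2.** The combination of tools used here is due to Lee and Naor. By the Johnson–Lindenstrauss lemma [8], there is a map $\Theta$ from the centers to $\mathbb R^p$, with $p\le C(1+\log r)$, such that
$$\tfrac12|a_i-a_j|\le|\Theta(a_i)-\Theta(a_j)|\le|a_i-a_j| .$$
By Kirszbraun's theorem, $\Theta$ extends to a 1-Lipschitz map on $\mathbb R^N$.

Every finite subset of $\mathbb R^p$ has a random partitioning into sets of diameter at most $s$ that separates $x$ and $y$ with probability at most $C\sqrt p\,|x-y|/s$; see [2], or [14, Lemma 4.1]. Apply this to the points $\Theta(H(v))$, and pull the partitioning back to $V$. Property (a) follows because $\Theta$ is 1-Lipschitz.

For (b), let $a_i$ and $a_j$ be within distance $s$ of $H(u)$ and $H(v)$, respectively. Then $|\Theta(a_i)-\Theta(a_j)|\le3s$. Hence $|a_i-a_j|\le6s$, and $|H(u)-H(v)|\le8s$. ∎
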